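\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Classification of Noise Laws by the Limit Values of\\ Constrained Indefinite Backward Stochastic LQ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control of backward stochastic difference equations with step $1/N$, driven by independent copies of a noise in $\R^d$ with mean zero and identity covariance. The control set is compact, the data are Markovian and satisfy Lipschitz and boundedness conditions, and the cost contains a quadratic form of arbitrary signature in the martingale integrand. We determine exactly which noise laws give the same limit of optimal values in all such problems. Although every rescaled noise tends to the same Brownian motion, the limit values determine the noise law, with three exceptions. The first is reflection. The second is a change of the mass at the origin, with rescaling, among laws with more than $d+1$ support points. The third consists of two classes for $d=1$: the two-point laws, and the three-point laws with an atom at the origin. Laws not related in these ways are separated by a linear quadratic (LQ) problem with constant, possibly indefinite, weights and a finite control set. Its state dimension depends on the two laws. For $d\ge2$, no noise law reproduces the Brownian value in all of these problems. Among laws with more than $d+1$ support points, the limit is Lipschitz in the quadratic Wasserstein distance. An explicit example separates the two standard random walks in the plane.
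\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) \cite{PP} describe systems that have to meet a prescribed terminal state. Their linear quadratic (LQ) control was solved by Lim and Zhou \cite{LZ} for nonnegative weights, and by Sun, Wu and Xiong \cite{SWX} for indefinite weights under uniform convexity. In both works the cost contains a quadratic form in the martingale integrand $Z$. This form need not be positive when the problem comes from a zero-sum game \cite{SWX}.

Decisions are usually made at discrete times. Hu, Meng and Tang \cite{HMT} therefore formulate the backward LQ problem for a difference equation, in which the conditional covariance of the next state with the noise replaces $Z$. As is customary, they specify only the first two conditional moments of the noise. This raises a question about the model itself. When the step is small, how much more must one know about the noise in order to know the optimal cost?

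Invariance principles suggest that nothing more is needed. Solutions of uncontrolled backward difference equations with Lipschitz drivers converge to the Brownian solution for general random walks \cite{BDM}. Two local moments also suffice in the Markov chain approximation of forward control problems \cite{KD}. Failures of invariance are known in other settings. Cheridito and Stadje \cite[Example 4.1]{CS} show that convergence can fail for a driver that is quadratic in $Z$, and Kreps and Schachermayer \cite{KS} show that optimal expected utilities can miss their Brownian limit. In repeated games \cite{FL} and agency models \cite{SS}, the limit can depend on details of the signal distribution. We know of no classification of the noise laws that give the same limit for controlled backward equations.

This paper gives such a classification. Its relation to the closest work is as follows.
\begin{enumerate}
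\item We use the state equation of \cite{HMT} with independent, identically distributed noise. We add a compact control constraint and the weight on $Z$ of \cite{LZ,SWX}. No formula of \cite{HMT} is used in the proofs.
\item Our drivers are Lipschitz, as in \cite{BDM}. The dependence on the noise comes from the optimization, since a control may concentrate variance of order one in a single step.
\item The works \cite{FL,KS,SS} show in their models that some features of the noise survive in the limit. Here essentially the whole law survives.
\end{enumerate}

Under Assumptions \ref{a1} and \ref{a2} (compact control set, Markovian data with Lipschitz and boundedness conditions), the results are the following.
\begin{enumerate}
\item Two laws give the same limit value in every problem if and only if they are equivalent in the explicit sense of Definition \ref{d:eq} (Theorem \ref{t:main}). For laws with at least three support points and no atom at the origin, this means that they coincide up to $x\mapsto-x$. Inequivalent laws are separated by an LQ problem with a finite control set, possibly indefinite weights, and a state dimension that depends on the laws.
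\item If $d\ge2$ and two laws differ by more than a reflection and an atom at the origin, then each is strictly better than the other in some such LQ problem (Theorem \ref{t:inc}). Hence for $d\ge2$ no law always yields the Brownian value (Corollary \ref{c:bm}).
\item Among laws with more than $d+1$ support points, the limit is Lipschitz in the Wasserstein distance, and it is constant if the weight on $Z$ is nonnegative. If that weight is zero, as in \cite{HMT}, all laws give the same limit (Corollary \ref{c:pos}).
\end{enumerate}

Section 2 states the problem. Section 3 is preparatory: it shows that the limits exist and compares them. It combines a relaxation of the terminal constraint, in the spirit of \cite{KMZ}, with the limiting and smoothing arguments of \cite{BS,Kr}. Section 4 contains the main argument. An LQ problem forces one noise to imitate a single draw of the other, and two conditional identities show that such an imitation is rigid. The use of a product of martingales as a conserved quantity is borrowed from bi-martingales \cite{AH} and from null Lagrangians in the calculus of variations \cite{Mu}. Section 5 gives an example, and Section 6 concludes.

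We use the following notation. Matrices carry the Frobenius inner product and norm. The set $\mathcal P$ consists of the laws on $\R^d$ with mean zero and identity covariance, and $\mathcal W_2$ is the quadratic Wasserstein distance. We write $\nu=\pm\mu$ if $\nu$ is $\mu$ or its image under $x\mapsto-x$. For $\omega\sim\mu\in\mathcal P$ and $\phi\in L^2(\mu;\R^n)$, put
\[
\bar\phi=\E\phi(\omega),\qquad \hat\phi=\E[\phi(\omega)\omega^\top],\qquad \Var\phi=\E|\phi(\omega)-\bar\phi|^2 .
\]
Bessel's inequality gives $|\hat\phi|^2\le\Var\phi$.

The support of $\mu\in\mathcal P$ has at least $d+1$ points. We call $\mu$ \emph{complete} if it has exactly $d+1$, and \emph{incomplete} otherwise. If $\mu$ is complete, then every $\phi$ is $\mu$-a.e.\ affine, and $\mu(\{0\})=0$. With $p=\mu(\R^d\setminus\{0\})$, the \emph{reduced law} $\mu^\circ\in\mathcal P$ is the conditional law of $\sqrt p\,\omega$ given $\omega\ne0$.

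\section{Problem Statement}

Let $\omega_0,\omega_1,\dots$ be independent with law $\mu\in\mathcal P$, and let $\cF_k=\sigma(\omega_0,\dots,\omega_{k-1})$. We write $\E_k$ and $\Var_k$ for the conditional mean and variance given $\cF_k$. Put $h=1/N$, $t_k=kh$ and $x_k=\sqrt h\sum_{j<k}\omega_j$. A control is a sequence of $\cF_k$-measurable variables $u_k$, $0\le k<N$, with values in a set $U\subset\R^m$. The state $y_k\in\R^n$ solves
\begin{equation}\label{state}
\begin{cases}
y_k=\bar y_k+hf(t_k,x_k,\bar y_k,z_k,u_k),\qquad y_N=\xi(x_N),\\
\bar y_k=\E_k[y_{k+1}],\qquad z_k=h^{-1/2}\,\E_k[y_{k+1}\omega_k^\top].
\end{cases}
\end{equation}
For $d=1$ and affine $f$, this is the state equation of \cite{HMT} in the diffusive scaling. The cost and the value are
\begin{equation}\label{cost}
J_N(u)=g(y_0)+\E\sum_{k<N}h\big[\ell(t_k,x_k,\bar y_k,z_k,u_k)+\cN(z_k)\big],
\qquad V_N^\mu=\inf_uJ_N(u).
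\end{equation}

\begin{ass}\label{a1}
The set $U$ is nonempty and compact, and $\xi$ is bounded and Lipschitz. The driver $f$ is continuous, $|f(t,x,0,0,u)|\le L$, and
\[
|f(t,x,y,z,u)-f(t',x',y',z',u)|\le L\big[(1+|y|+|z|)|t-t'|+|x-x'|+|y-y'|+|z-z'|\big].
\]
\end{ass}

\begin{ass}\label{a2}
The function $\cN$ is a quadratic form on $\R^{n\times d}$ of any signature, and $g$ is locally Lipschitz. The function $\ell$ is continuous and $\ell(t,x,0,0,u)$ is bounded. For every $r$ there is $L_r$ such that, for $|y|,|y'|\le r$,
\begin{equation}\label{lip}
|\ell(t,x,y,z,u)-\ell(t',x',y',z',u)|\le L_r\big[(1+|z|)(|t-t'|+|x-x'|+|y-y'|)+|z-z'|\big].
\end{equation}
\end{ass}

A \emph{problem} is a choice of $n$, $m$ and data satisfying these assumptions. It is an \emph{elementary LQ problem} if $U\subset\R^n$ is finite and
\begin{equation}\label{elem}
\begin{gathered}
y_k=\E_k[y_{k+1}]+hu_k,\qquad y_N=0,\\
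J_N(u)=\ip{Gy_0}{y_0}+\E\sum_{k<N}h\big[\ip{Ru_k}{u_k}+2\ip{S\bar y_k}{u_k}+\cN(z_k)\big],
\end{gathered}
\end{equation}
with constant matrices $G\ge0$, $R\ge0$ and $S$.

The \emph{Brownian value} $V^W$ of a problem is the infimum of
\[
g(Y_0)+\E\int_0^1\big[\ell(t,W_t,Y_t,Z_t,u_t)+\cN(Z_t)\big]dt
\]
over $U$-valued controls that are progressive for the filtration of a $d$-dimensional Brownian motion $W$. Here $dY_t=-f(t,W_t,Y_t,Z_t,u_t)dt+Z_tdW_t$ and $Y_1=\xi(W_1)$.

\medskip\noindent\textbf{Problem.} For which $\mu,\nu\in\mathcal P$ do $V_N^\mu$ and $V_N^\nu$ have the same limit in every problem?
\medskip

The answer will be the following relation.

\begin{dfn}\label{d:eq}
The laws $\mu,\nu\in\mathcal P$ are \emph{equivalent} if both of these conditions hold:
\begin{enumerate}
\item[(a)] they are both complete or both incomplete;
\item[(b)] $\nu^\circ=\pm\mu^\circ$, or else $d=1$ and both $\mu^\circ$ and $\nu^\circ$ are two-point laws.
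\end{enumerate}
\end{dfn}

We also consider \eqref{state} on the steps $k,\dots,N$, with $x_k=x$ and with controls adapted to the noise from step $k$ onwards. The resulting deterministic initial state is denoted by $y_k^u(x)$, and the expected running cost by $I_k^u(x)$. Throughout, $N$ is large, and $C$ denotes constants that depend only on the problem.

\begin{lem}\label{l:apriori}
There is a closed ball $\B$, centered at $0$ and depending only on the problem, that contains all states $y_j$, for all controls and all starting points $(k,x)$. Moreover $\sum_j\E\Var_j(y_{j+1})\le C$, and the functions $y_k^u$ and $I_k^u$ are bounded by $C$ and $C$-Lipschitz.
\end{lem}

\begin{proof}
Let $\phi\in L^2(\mu;\R^n)$ and $z=h^{-1/2}\hat\phi$. Let $b$ be a vector with $|b|\le L(|\bar\phi|+|z|+e)$ for some $e\ge0$. Expand the square below, and use Young's inequality and $h|z|^2\le\Var\phi$. For small $h$ and a constant $c=c(L)>0$, this gives
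\begin{equation}\label{onestep}
|\bar\phi+hb|^2+\tfrac12\big(h|\bar\phi|^2+\Var\phi\big)\le \exp(ch)\,\E|\phi|^2+che^2 .
\end{equation}
Apply this conditionally to $\phi=y_{j+1}$ with $e=1$. Backward induction bounds $|y_j|$, and summation bounds the variances. Next apply it, with $e=|x-x'|$, to the difference of the states started from $x$ and $x'$. This gives
\[
\max_j\E|y_j-y_j'|^2+\sum_jh\E|z_j-z_j'|^2\le C|x-x'|^2.
\]
The assertions on $I_k^u$ follow from \eqref{lip} and the Cauchy--Schwarz inequality.
\end{proof}

The standard BSDE estimate similarly bounds $|Y_t|$ and $\E\int_0^1|Z_t|^2dt$, uniformly in the control. We enlarge $\B$ so that it also contains all $Y_t$. Replacing $y$ in $f$, $\ell$ and $g$ by its projection onto $\B$ then changes no state and no cost. We may therefore assume that $g$ is Lipschitz, that $|f|+|\ell|\le C(1+|z|)$, and that both $f$ and $\ell$ satisfy \eqref{lip} globally.

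\section{Comparison of Limit Values}

\subsection{A Convexity Notion Attached to the Noise}

Fix a problem. We call $\Psi\in C^2(\R^n)$ \emph{$\mu$-convex} if
\[
\Delta_\mu(\phi):=\E\Psi(\phi(\omega))+\cN(\hat\phi)-\Psi(\bar\phi)\ge0
\quad\text{for all measurable }\phi:\R^d\to\B,
\]
where $\omega\sim\mu$. In this section, ``convex'' means convex on $\B$.

\begin{lem}\label{l:convex}
\begin{enumerate}
\item[(i)] If $\mu$ is incomplete or $\cN=0$, every $\mu$-convex function is convex. If $\cN\ge0$, every convex $\Psi\in C^2$ is $\mu$-convex.
\item[(ii)] Reflecting $\mu$ does not change $\mu$-convexity.
\item[(iii)] A $\mu$-convex function is $\mu^\circ$-convex. A convex and $\mu^\circ$-convex function is $\mu$-convex.
\item[(iv)] If $d=1$ and $\mu$ is a two-point law, then $\Psi$ is $\mu$-convex if and only if $\Psi+\cN$ is convex.
\item[(v)] If $\Psi$ is convex and $\mu$-convex, then $\Psi+C\mathcal W_2(\mu,\nu)|\cdot|^2$ is $\nu$-convex.
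\end{enumerate}
\end{lem}

\begin{proof}
(i) If $\mu$ is incomplete, partition $\R^d$ into $d+2$ sets of positive mass. Some nonzero function $e$, constant on these sets, satisfies the $d+1$ linear conditions $\bar e=0$ and $\hat e=0$. If $\cN=0$, take any bounded nonzero $e$ with $\bar e=0$. For $y$ in the interior of $\B$ and $v\in\R^n$, use $\phi=y+sev$ and let $s\to0$. This gives $\ip{\Psi''(y)v}{v}\ge0$. The second assertion is Jensen's inequality.

(ii) The form $\cN$ is even.

(iii) Put $\phi^\circ(x)=\phi(x/\sqrt p)$, and let $y^\circ$ be its mean under $\mu^\circ$. Then $\bar\phi=(1-p)\phi(0)+py^\circ$ and $\hat\phi=\sqrt p\int\phi^\circ(x)x^\top\mu^\circ(dx)$. Hence
\[
\Delta_\mu(\phi)=p\,\Delta_{\mu^\circ}(\phi^\circ)+\big[(1-p)\Psi(\phi(0))+p\Psi(y^\circ)-\Psi(\bar\phi)\big].
\]
The bracket vanishes if we choose $\phi(0)=y^\circ$, and it is nonnegative if $\Psi$ is convex.

(iv) Here $\phi=\bar\phi+\hat\phi\,\omega$, so $\Delta_\mu(\phi)=\E(\Psi+\cN)(\phi)-(\Psi+\cN)(\bar\phi)$. Jensen's inequality gives one direction, and a Taylor expansion for small $\hat\phi$ gives the other.

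(v) Let $(\omega,\omega')$ be an optimal coupling of $\mu$ and $\nu$, and let $\phi=\phi(\omega')$ take values in $\B$. Put $z=\E[\phi\,\omega^\top]$ and $z'=\E[\phi\,\omega'^\top]$. Then
\[
\E\Psi(\phi)\ge\E\Psi(\E[\phi\mid\omega])\ge\Psi(\E\phi)-\cN(z).
\]
We have $|z|^2,|z'|^2\le\Var\phi$ and $|z-z'|^2\le\mathcal W_2(\mu,\nu)^2\Var\phi$. Therefore $|\cN(z)-\cN(z')|\le C\mathcal W_2(\mu,\nu)\Var\phi$, which proves the claim.
\end{proof}

\subsection{Smooth Subsolutions and the Comparison Theorem}

For a smooth function $\psi(t,x,y)$, put
\[
\mathcal H\psi=\tfrac12\tr\psi_{xx}+\ip{\psi_{yx}}{z}+\tfrac12\ip{\psi_{yy}z}{z}-\ip{\psi_y}{f}+\ell+\cN(z),
\]
where $f$ and $\ell$ are evaluated at $(t,x,y,z,u)$.

\begin{lem}\label{l:sub}
Let $\mu\in\mathcal P$ and $\eps>0$. There is a smooth function $\psi$ on $[0,1]\times\R^d\times\R^n$, bounded together with each derivative when $y$ is bounded, such that for $y\in\B$ and all $t,x,z,u$:
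\begin{enumerate}
\item[(i)] $\psi(1,x,\xi(x))\le\eps$ and $g(y)+\psi(0,0,y)\ge\limsup_NV_N^\mu-\eps$;
\item[(ii)] $\psi_t+\mathcal H\psi\ge-\eps(1+|z|^2)$;
\item[(iii)] $\psi(t,x,\cdot)+\eps|\cdot|^2$ is $\mu$-convex.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(Penalization)} For $\lambda\ge1$, define
\[
v_k(x,y)=\inf_u\big\{I_k^u(x)+\lambda\exp(ct_k)\,|y-y_k^u(x)|^2\big\}.
\]
By Lemma \ref{l:apriori}, $|v_k|\le C_\lambda(1+|y|^2)$, and $v_k$ is Lipschitz in $(x,y)$ for bounded $y$, uniformly in $k$ and $N$. Since $g$ is Lipschitz, we also have
\begin{equation}\label{ends}
v_N(x,\xi(x))=0,\qquad g(y)+v_0(0,y)\ge V_N^\mu-C/\lambda .
\end{equation}

Let $\phi\in L^2(\mu;\R^n)$, $z=h^{-1/2}\hat\phi$ and $u\in U$. We claim that, for large $\lambda$,
\begin{equation}\label{dpp}
v_k(x,\bar\phi+hf)\le\E v_{k+1}(x+\sqrt h\,\omega,\phi(\omega))+h\Big[\ell+\cN(z)+\frac C\lambda(1+|z|^2)\Big],
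\end{equation}
with $f$ and $\ell$ evaluated at $(t_k,x,\bar\phi,z,u)$. The function $v_{k+1}$ is an infimum of continuous functions, hence of countably many of them. We can thus choose, measurably in $\omega$, a continuation that is nearly optimal for $v_{k+1}(x+\sqrt h\omega,\phi(\omega))$. Let $\phi'(\omega)$ be its initial state, put $z'=h^{-1/2}\hat\phi'$, and use $u$ at step $k$. Denote the resulting state at step $k$ by $y'$. Applying \eqref{onestep} to $\phi-\phi'$ with $e=0$ gives
\[
\lambda\exp(ct_k)|\bar\phi+hf-y'|^2+\frac{\lambda h}2\big(|\bar\phi-\bar\phi'|^2+|z-z'|^2\big)\le\lambda\exp(ct_{k+1})\E|\phi-\phi'|^2 .
\]
For large $\lambda$, Young's inequality shows that passing from $(\bar\phi,z)$ to $(\bar\phi',z')$ increases $\ell+\cN$ by at most
\[
\frac\lambda2\big(|\bar\phi-\bar\phi'|^2+|z-z'|^2\big)+\frac C\lambda(1+|z|^2).
\]
These two estimates prove \eqref{dpp}. Fix $\lambda$ such that $C/\lambda\le\eps/4$ in \eqref{ends} and \eqref{dpp}.

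Iterate \eqref{dpp} with constant $\phi$, and use the Lipschitz bounds. For bounded $y$, this gives
\begin{equation}\label{time}
v_k(x,y)\le v_l(x,y)+C_\lambda\sqrt{t_l-t_k},\qquad k\le l .
\end{equation}

\textbf{(Smoothing)} Let $\kappa(s,x',y')$ be a smooth probability density supported in $\{\frac14\le s\le\frac34,\ |x'|\le1,\ |y'|\le1\}$. For $0<\alpha\le\theta<\frac12$, put
\[
\psi^N(t,x,y)=\int v_{\lfloor((1-\alpha)t+\alpha s)/h\rfloor}(x+\theta x',y+\theta y')\,\kappa(s,x',y')\,ds\,dx'dy'.
\]
This function is smooth for $t$ in a neighborhood of $[0,1]$ that does not depend on $N$. For bounded $y$, each derivative is bounded uniformly in $N$. The bounds on derivatives in $(x,y)$ alone do not depend on $\alpha$.

Apply \eqref{dpp} to $(x+\theta x',\phi+\theta y')$ and integrate against $\kappa$. The shifts change $f$ and $\ell$ by at most $C(\theta+h)(1+|z|)$. So for small $\theta$, for $\bar\phi\in\B$ and for small $h(1+|z|)$,
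\begin{equation}\label{dpp2}
\psi^N(t,x,\bar\phi+hf)\le\E\psi^N\Big(t+\frac h{1-\alpha},x+\sqrt h\,\omega,\phi(\omega)\Big)+h\Big[\ell+\cN(z)+\frac\eps2(1+|z|^2)\Big].
\end{equation}
Here $f$ and $\ell$ are evaluated at $(t,x,\bar\phi,z,u)$.

\textbf{(Passage to the limit)} Take a subsequence along which $V_N^\mu$ tends to its upper limit and $\psi^N\to\psi$ locally uniformly with all derivatives. For small $\theta$, (i) follows from \eqref{ends} and \eqref{time}.

For fixed $\phi:\R^d\to\B$, we have $h(|f|+|\ell|)=O(\sqrt h)$, $h\cN(z)=\cN(\hat\phi)$ and $h|z|^2\le\Var\phi$. Thus \eqref{dpp2} gives (iii).

Finally fix $y$ and $z$, take $\phi=y+\sqrt h\,z\omega$, and divide \eqref{dpp2} by $h$. By the local derivative bounds and the quadratic growth of $\psi^N$, the spatial Taylor remainder of second order is at most a constant times $h|\omega|^2\min(1,\sqrt h|\omega|)$. Its mean is $o(h)$. Hence
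\[
(1-\alpha)^{-1}\psi_t+\mathcal H\psi\ge-\tfrac\eps2(1+|z|^2).
\]
Multiply by $1-\alpha$. Since $|\mathcal H\psi|\le C_{\lambda,\theta}(1+|z|^2)$, we obtain (ii) if $\alpha$ was chosen small enough.
\end{proof}

\begin{thm}\label{t:comp}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\mu,\nu\in\mathcal P$. The finite limit $V^\mu=\lim_NV_N^\mu$ exists, and $V^\mu\le V^W$. If $\delta_0\ge0$ is such that $\Psi+\delta_0|\cdot|^2$ is $\nu$-convex for every $\mu$-convex $\Psi$, then $V^\mu\le V^\nu+C\delta_0$.
\end{thm}

\begin{proof}
Take $\psi$ from Lemma \ref{l:sub} and put $\delta=\delta_0+\eps$. Then $\psi(t,x,\cdot)+\delta|\cdot|^2$ is $\nu$-convex. By Lemma \ref{l:convex}(i), it is convex if $\nu$ is incomplete.

Let $\omega\sim\nu$ and $\phi:\R^d\to\B$. Put $y=\bar\phi$, $\zeta=\phi-y$, $s^2=\Var\phi$ and $z=h^{-1/2}\hat\phi$. We claim that for small $h$, uniformly in $t\le1-h$, $x$, $u$ and $\phi$,
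\begin{equation}\label{verif}
\mathcal E:=\E\psi(t+h,x+\sqrt h\,\omega,\phi)-\psi(t,x,y+hf)+h[\ell+\cN(z)]\ge-4\delta(h+s^2).
\end{equation}
All terms $o(1)$ below are uniform in these variables. Define
\[
\mathcal R_{t,x}(\zeta)=\psi(t,x,y+\zeta)-\psi(t,x,y)-\ip{\psi_y(t,x,y)}{\zeta}.
\]
Expand $\psi(t+h,x+\sqrt h\omega,y)$ to second order. Expand $\psi_y(t+h,x+\sqrt h\omega,y)$ to first order, with an error $o(\sqrt h)$ in $L^2$. Since $h|z|^2\le s^2$, we obtain
\begin{equation}\label{expand}
\mathcal E=h\mathcal A+\E\mathcal R_{t+h,x+\sqrt h\omega}(\zeta)+h\cN(z)+o(1)(h+s^2),
\end{equation}
where $\mathcal A=\psi_t+\frac12\tr\psi_{xx}+\ip{\psi_{yx}}{z}-\ip{\psi_y}{f}+\ell=O(1+|z|)$.

Define the event
\[
A=\begin{cases}\{|\omega|\le h^{-1/4}\}&\text{if }s^2\ge h^{3/4},\\
\{|\omega|\le h^{-1/4},\ |\zeta|\le h^{1/4}\}&\text{if }s^2<h^{3/4}.\end{cases}
\]
Then $\PP(A^c)=o(1)$, and hence $\E[|\omega|^2;A^c]=o(1)$. If $\nu$ is complete, then $\omega$ is bounded and $|\zeta|=O(s)$, so $\PP(A)=1$ for small $h$. Put $\zeta'=\zeta1_A$ and $z'=h^{-1/2}\E[\zeta'\omega^\top]$. By the Cauchy--Schwarz inequality,
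\begin{equation}\label{trunc}
|\E\zeta'|+\sqrt h\,|z-z'|=o(1)s .
\end{equation}
Use the bounds on third derivatives on $A$. On $A^c$, which matters only for incomplete $\nu$, use the convexity of $\psi+\delta|\cdot|^2$. This gives
\begin{equation}\label{freeze}
\E\mathcal R_{t+h,x+\sqrt h\omega}(\zeta)\ge\E\mathcal R_{t,x}(\zeta')-(\delta+o(1))s^2 .
\end{equation}

Suppose that $s^2\ge h^{3/4}$. Then $h\mathcal A=O(h+\sqrt h\,s)=o(1)s^2$. The variable $y+\zeta'$ takes values in $\B$, so $\nu$-convexity gives
\[
\E\mathcal R_{t,x}(\zeta')+h\cN(z')\ge\mathcal R_{t,x}(\E\zeta')-\delta s^2=-(\delta+o(1))s^2 .
\]
With \eqref{expand}--\eqref{freeze}, this proves \eqref{verif}.

Suppose that $s^2<h^{3/4}$. Write $\zeta'=\sqrt h\,z'\omega+\zeta''$, so that $\E[\zeta''\omega^\top]=0$ and $\E|\zeta''|^2\le s^2$. If $\nu$ is complete, then $\zeta''=0$. Otherwise $\psi_{yy}\ge-2\delta I$. Since $|\zeta'|\le h^{1/4}$, in both cases
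\[
\E\mathcal R_{t,x}(\zeta')=\tfrac12\E\ip{\psi_{yy}\zeta'}{\zeta'}+o(1)s^2\ge\tfrac h2\ip{\psi_{yy}z}{z}-(\delta+o(1))s^2 .
\]
Now \eqref{verif} follows from \eqref{expand}, \eqref{freeze} and Lemma \ref{l:sub}(ii).

For any control driven by $\nu$, apply \eqref{verif} conditionally with $\phi=y_{k+1}$ and sum over $k$. Lemmas \ref{l:apriori} and \ref{l:sub}(i) give
\[
J_N(u)\ge g(y_0)+\psi(0,0,y_0)-\E\psi(1,x_N,\xi(x_N))-C\delta\ge\limsup_MV_M^\mu-2\eps-C\delta .
\]
Hence $\liminf_NV_N^\nu\ge\limsup_NV_N^\mu-C\delta_0$. The case $\nu=\mu$, $\delta_0=0$ shows that the limit exists, and it is finite by Lemma \ref{l:apriori}. The general case is the stated comparison.

Finally, apply It\^o's formula to $\psi(t,W_t,Y_t)$. Parts (i) and (ii) of Lemma \ref{l:sub} give $V^W\ge V^\mu-C\eps$.
\end{proof}

\begin{cor}\label{c:pos}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\mu,\nu\in\mathcal P$.
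\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ are equivalent, or if $\cN=0$, then $V^\mu=V^\nu$.
\item[(ii)] If both laws are incomplete, then $|V^\mu-V^\nu|\le C\mathcal W_2(\mu,\nu)$. If in addition $\cN\ge0$, then $V^\mu=V^\nu$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mu$ and $\nu$ be equivalent, and let $\Psi$ be $\mu$-convex. By Lemma \ref{l:convex}(ii)--(iv), $\Psi$ is $\nu^\circ$-convex. If the laws are complete, then $\nu=\nu^\circ$. If they are incomplete, then $\Psi$ is convex, and Lemma \ref{l:convex}(iii) applies. In both cases $\Psi$ is $\nu$-convex. Theorem \ref{t:comp} and symmetry give $V^\mu=V^\nu$. The other assertions follow in the same way from parts (i) and (v) of Lemma \ref{l:convex}.
\end{proof}

\section{Recovering the Noise Law from the Limit Values}

\subsection{A Family of LQ Test Problems}

For a square integrable random vector $\Xi$ that is a function of the noise, put $\partial_k\Xi=\E_k[\Xi\,\omega_k^\top]$. Bessel's inequality for each martingale increment gives
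\begin{equation}\label{bessel}
\sum_k\E|\partial_k\Xi|^2\le\Var\Xi,\quad\text{with equality if the noise law is complete.}
\end{equation}
For a control in an elementary LQ problem, put $\Xi=h\sum_{k<N}u_k$. Since $y_k=\E_k[h\sum_{j\ge k}u_j]$, we have
\begin{equation}\label{repr}
y_0=\E\Xi,\qquad\sqrt h\,z_k=\partial_k\Xi,\qquad\E|\Xi|^2=\E\sum_k\big(h^2|u_k|^2+2h\ip{\bar y_k}{u_k}\big).
\end{equation}

The next lemma says that a noise which is never worse than $\nu$ can imitate one draw from $\nu^\circ$, together with its covariances with all test functions.

\begin{lem}\label{l:imit}
Suppose that $V^\mu\le V^\nu$ for every elementary LQ problem, and put $\rho=\nu^\circ$. Let the noise $(\omega_k)$ have law $\mu$. There is a sequence of finite sums $X=\sum_{k<N}a_k\omega_k$, with bounded real $\cF_k$-measurable coefficients $a_k$, along which:
\begin{enumerate}
\item[(i)] $X$ converges in law to $\rho$, and $\E|X|^2=d\sum_k\E a_k^2\to d$;
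\item[(ii)] $\sum_k\E\big|\partial_kF(X)-a_k\int F(x)x^\top\rho(dx)\big|^2\to0$ for every $F\in C_c(\R^d)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(The test problem)} Let $F_1,F_2,\dots$ be compactly supported Lipschitz functions that are dense in $C_c(\R^d)$ for the supremum norm. Fix $q$, put $n=d+q$, and define
\[
\Phi(x)=\Big(x,\ F_1(x)-\int F_1d\rho,\ \dots,\ F_q(x)-\int F_qd\rho\Big),\qquad z^*=\int\Phi(x)x^\top\rho(dx).
\]
Let $P:\R^n\to\R^d$ select the first $d$ coordinates, and put $\mathsf a(z)=d^{-1}\tr(Pz)$. Then $Pz^*=I$ and $\mathsf a(z^*)=1$. For a finite set $K\subset\R^d$, take $U=\Phi(K)$ and
\begin{equation}\label{test}
J_N(u)=|y_0|^2+\E\sum_kh\big[|Pu_k|^2+\cN(z_k)\big],\qquad\cN(z)=|z-\mathsf a(z)z^*|^2-d\,\mathsf a(z)^2 .
\end{equation}

\textbf{(Its value for $\nu$)} In this step only, the noise has law $\nu$. Let $p=\nu(\R^d\setminus\{0\})$, let $\tau$ be the first index with $\omega_\tau\ne0$, and put $X^*=\sqrt p\,\omega_\tau$. Then $X^*\sim\rho$ and
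\[
\partial_k\Phi(X^*)=\sqrt p\,1_{\{\tau\ge k\}}z^* .
\]
By \eqref{bessel}, the functional
\[
\mathcal J(\Xi)=|\E\Xi|^2+\E|P\Xi|^2+\sum_{k\ge0}\E\cN(\partial_k\Xi)
\]
is continuous on $L^2$. Since $\cN(z^*)=-d$ and $p\sum_k\PP(\tau\ge k)=1$, we have $\mathcal J(\Phi(X^*))=0$.

Let $\mathsf r:\R^d\to K$ be measurable. Use the control $u_k=\Phi(\mathsf r(X^*))$ for $k>\tau$, and a fixed point of $U$ for $k\le\tau$. By \eqref{repr}, its cost tends to $\mathcal J(\Phi(\mathsf r(X^*)))$ as $N\to\infty$. We can choose $K$ and $\mathsf r$ with $\mathsf r$ arbitrarily close to the identity in $L^2(\rho)$. So for every $\eps>0$ there is $K$ with $V^\nu<\eps$.

\textbf{(Its value for $\mu$)} By hypothesis, there are $N$ and a control driven by $\mu$ with $J_N(u)<\eps$. Put
\[
a_k=\sqrt h\,\mathsf a(z_k)=d^{-1}\E_k\ip{P\Xi}{\omega_k},\qquad X=\sum_{k<N}a_k\omega_k .
\]
The $a_k$ are bounded, and $\E\ip{P\Xi}{X}=d\sum_k\E a_k^2=\E|X|^2$. Therefore \eqref{test} is a sum of squares:
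\begin{equation}\label{sos}
J_N(u)=|\E\Xi|^2+\sum_kh\,\E|Pu_k-X|^2+\sum_k\E|\partial_k\Xi-a_kz^*|^2 .
\end{equation}
Let $L_\Phi$ be the Lipschitz constant of $\Phi$. Since $u_k=\Phi(Pu_k)$, the middle term gives $\|\Xi-\Phi(X)\|_{L^2}\le L_\Phi\sqrt\eps$. By \eqref{bessel} and \eqref{sos}, both
\[
|\E\Phi(X)|\quad\text{and}\quad\Big(\sum_k\E|\partial_k\Phi(X)-a_kz^*|^2\Big)^{1/2}
\]
are at most $(1+L_\Phi)\sqrt\eps$. Choose $\eps$ so that this bound is $1/q$, and let $q\to\infty$. Then $X$ converges in law to $\rho$, and (ii) holds for each $F_l$.

By (ii) for $F_l$ and \eqref{bessel},
\[
\Big|\int F_l(x)x\,\rho(dx)\Big|\ \limsup\Big(\sum_k\E a_k^2\Big)^{1/2}\le\|F_l\|_{L^2(\rho)}
\]
whenever the integral is nonzero. Letting $F_l$ approach the first coordinate function in $L^2(\rho)$ gives $\limsup\sum_k\E a_k^2\le1$. Fatou's lemma then gives (i). This bound and \eqref{bessel} extend (ii) to all of $C_c(\R^d)$.
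\end{proof}

\subsection{Extraction of a Single Step}

The sums in Lemma \ref{l:imit} may have many terms, all of them small. We now extract an exact relation between one draw from $\mu^\circ$ and one draw from $\nu^\circ$. The third identity in \eqref{regr} carries information even if the size of the extracted step tends to zero.

\begin{lem}\label{l:couple}
Suppose that $V^\mu\le V^\nu$ for every elementary LQ problem, and put $\rho=\nu^\circ$. There are $a\in[-1,1]$, $\beta\in\R^d$ and a pair $(\omega,X)$, with $\omega\sim\mu^\circ$ and $X\sim\rho$, such that
\begin{equation}\label{regr}
\E[X\mid\omega]=a\omega,\qquad\E[\omega\mid X]=aX,\qquad\E[\omega\omega^\top\mid X]=X(X+\beta)^\top .
\end{equation}
Almost surely, the conditional law $\pi_\omega$ of $X$ given $\omega$ satisfies
\begin{equation}\label{kernel}
(x-a\omega)\,\pi_\omega(dx)=\gamma(\omega)\,x\,\rho(dx)
\end{equation}
for some real number $\gamma(\omega)$. If $a=0$, then $\omega$ and $X$ are independent.
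\end{lem}

\begin{proof}
Take the sequence of Lemma \ref{l:imit}, and put $X_k=\sum_{j<k}a_j\omega_j=\E_kX$. In the first three steps, limits are taken along this sequence. By Lemma \ref{l:imit}(i), the variables $|X|^2$ are uniformly integrable. Let
\[
\mathcal T=\Big\{F\in C_c(\R^d;\R^d):\int\ip{F(x)}{x}\,\rho(dx)=0\Big\}.
\]

\textbf{(First identity)} Fix $F\in\mathcal T$, and put
\[
r_k=\E_k\ip{F(X)}{\omega_k},\qquad D_k=\E_k\ip{F(X)}{X-X_k},\qquad\Lambda=\sum_k|a_kr_k| .
\]
Apply Lemma \ref{l:imit}(ii) to the components of $F$ and take the trace. This gives $\sum_k\E r_k^2\to0$, and so $\E\Lambda\to0$. Moreover
\begin{equation}\label{first}
D_k=\E_k\sum_{j\ge k}a_jr_j,\qquad|D_k|\le\E_k\Lambda .
\end{equation}
By the maximal inequality, $\max_k\E_k\Lambda\to0$ in probability. We also have $|D_k|\le2\|F\|_\infty\E_k|X|$. Doob's $L^2$ inequality, applied to $|X|1_{\{|X|>M\}}$ for large $M$, shows that the variables $\max_k(\E_k|X|)^2$ are uniformly integrable. Consequently $\E\max_kD_k^2\to0$.

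\textbf{(Second identity)} Since $\E_kD_{k+1}=D_k-a_kr_k$, we have
\[
\Var_kD_{k+1}\le\E_kD_{k+1}^2-D_k^2+2|D_k|\,|a_kr_k| .
\]
Let $\tau$ be the first $k$ with $|D_k|>1$, and let $\tau=N$ if there is none. Then
\[
\E\sum_{k<\tau}\Var_kD_{k+1}\le\E\max_kD_k^2+2\E\Lambda\to0,\qquad\PP(\tau<N)\to0 .
\]
By Bessel's inequality, $\sum_k|\E_k[D_{k+1}\omega_k]|^2\to0$ in probability. On the other hand,
\[
\E_k[D_{k+1}\omega_k]=\E_k\big[\ip{F(X)}{X-X_k}\,\omega_k\big]-a_k\E_k\big[\ip{F(X)}{\omega_k}\,\omega_k\big].
\]
Apply Lemma \ref{l:imit}(ii) to $\ip{F(x)}{x}$ and to the components of $F$, and note that $\max_k|X_k|$ is bounded in probability. The first term on the right is then $a_k\int\ip{F(x)}{x-X_k}\,x\,\rho(dx)$, up to errors whose sum of squares tends to zero in probability. Therefore
\begin{equation}\label{second}
\sum_ka_k^2|\Gamma_k|^2\to0\ \text{in probability},\qquad
\Gamma_k:=\E_k\big[\ip{F(X)}{\omega_k}\,\omega_k\big]-\int\ip{F(x)}{x-X_k}\,x\,\rho(dx).
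\end{equation}

\textbf{(Choice of a step)} Fix finitely many $F^i\in\mathcal T$, with corresponding $\Lambda^i$ and $\Gamma_k^i$. Since $\rho(\{0\})=0$, every small $\eps>0$ satisfies $\rho(|x|\le\eps)\le\frac18$. Put $\delta=\eps^2/(8d)$. Let $\sigma$ be the first $k<N$ with $\sum_{j\le k}a_j^2>\delta$, and let $\sigma=N$ if there is none. This is a stopping time, and $\E|X_\sigma|^2\le d\delta$. Hence
\[
\PP\big(\max_{k\le\sigma}|X_k|>\eps\big)\le\tfrac18,\qquad
\PP(|X|\le\eps)\le\tfrac18+o(1),\qquad
\PP\big(\max_k\E_k|X|^2>4d\big)\le\tfrac14+o(1).
\]
Outside these three events we have $\sigma<N$, and so $\sum_{k\le\sigma}a_k^2>\delta$. With probability tending to one, we also have
\[
\max_{i,k}\E_k\Lambda^i\le\eps,\qquad\sum_ka_k^2\sum_i|\Gamma_k^i|^2\le\delta\eps^2 .
\]
When all of this holds, some $k\le\sigma$ satisfies $\sum_i|\Gamma_k^i|^2\le\eps^2$. So far enough along the sequence, there is a deterministic $k<N$ for which the $\cF_k$-measurable event
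\[
\big\{|X_k|\le\eps,\quad\E_k|X|^2\le4d,\quad\E_k\Lambda^i\le\eps\ \text{and}\ |\Gamma_k^i|\le\eps\ \text{for all }i\big\}
\]
has positive probability.

Fix a history in this event, outside the exceptional null sets of the identities above. Let $(\omega,X)$ have the conditional law of $(\omega_k,X)$ given this history, and let $s$ and $a$ be the values of $X_k$ and $a_k$. Then $\omega\sim\mu$, $|s|\le\eps$, $\E|X|^2\le4d$ and $\E[X\mid\omega]=s+a\omega$. In particular $|a|\le2$. Use \eqref{first} at $k$ and $k+1$, and the definition of $\Gamma_k$. For $F=F^i$, each of the quantities
\begin{gather*}
|\E\ip{F(X)}{X-s}|,\qquad\E\big|\E[\ip{F(X)}{X-s-a\omega}\mid\omega]\big|,\\
\Big|\E[\ip{F(X)}{\omega}\,\omega]-\int\ip{F(x)}{x-s}\,x\,\rho(dx)\Big|
\end{gather*}
is then at most $\eps$.

\textbf{(Passage to the limit)} Let $\eps\to0$ while the $F^i$ exhaust a countable subset of $\mathcal T$ that is dense for the supremum norm. Along a subsequence, $a$ converges and $(\omega,X)$ converges in law. Test the conditional relations against bounded continuous functions of $\omega$. All integrands are uniformly integrable, because $X$ is bounded in $L^2$ and $\omega$ has a fixed square integrable law. In the limit $X\in L^2$ and $\E[X\mid\omega]=a\omega$. By density, every $F\in\mathcal T$ satisfies
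\begin{align}
\E\ip{F(X)}{X}&=0,\label{R1}\\
\E[\ip{F(X)}{X-a\omega}\mid\omega]&=0,\label{R2}\\
\E[\ip{F(X)}{\omega}\,\omega]&=\int\ip{F(x)}{x}\,x\,\rho(dx).\label{R3}
\end{align}
By \eqref{R2}, the event $\{\omega=0\}$ contributes nothing to \eqref{R1}. Condition on $\omega\ne0$, and replace $(\omega,a)$ by $(\sqrt p\,\omega,a/\sqrt p)$, where $p=\mu(\R^d\setminus\{0\})$. All four relations are preserved, and now $\omega\sim\mu^\circ$.

\textbf{(Identification)} The space $\mathcal T$ is the kernel of one linear functional. So a finite $\R^d$-valued measure that annihilates $\mathcal T$ is a real multiple of $x\,\rho(dx)$. Applied to each component of \eqref{R3}, this gives $\beta\in\R^d$ with
\[
\E[\omega\omega^\top;X\in dx]=x(x+\beta)^\top\rho(dx).
\]
In particular $\E[|\omega|^2;X=0]=0$, so $X\ne0$ almost surely. By \eqref{R1}, the law of $X$ is a multiple of $\rho$ away from the origin. Hence $X\sim\rho$, and the third identity in \eqref{regr} follows. Relation \eqref{R2}, used for a countable dense subset of $\mathcal T$, gives \eqref{kernel}. Jensen's inequality gives $|a|\le1$.

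If $a=0$, then \eqref{kernel} and $X\ne0$ give $\pi_\omega=\rho$. So $\omega$ and $X$ are independent, and $\E[\omega\mid X]=0$. If $a\ne0$, then \eqref{R1} and \eqref{R2} give $\E\ip{F(X)}{\omega}=0$ for all $F\in\mathcal T$. Thus $\E[\omega\mid X]=a'X$ for a real $a'$, and $a'd=\E\ip{\omega}{X}=ad$.
\end{proof}

\subsection{The Classification}

Relation \eqref{kernel} has two immediate consequences.
\begin{enumerate}
\item[(K1)] If $\gamma(\omega)=0$ almost surely, then $X=a\omega$. Comparing covariances gives $|a|=1$, so $\nu^\circ=\pm\mu^\circ$.
\item[(K2)] If $\gamma(\omega)\ne0$, then $\rho\ll\pi_\omega$, because $\rho(\{0\})=0$. In this case
\[
x-a\omega=\gamma(\omega)\,\frac{d\rho}{d\pi_\omega}(x)\,x\quad\text{and}\quad\frac{d\rho}{d\pi_\omega}(x)>0\qquad\text{for $\rho$-a.e. }x .
\]
\end{enumerate}

\begin{thm}\label{t:inc}
Let $\mu,\nu\in\mathcal P$. Assume that $d\ge2$, or that $d=1$ and $\nu$ charges both $(-\eps,0)$ and $(0,\eps)$ for every $\eps>0$. Unless $\nu^\circ=\pm\mu^\circ$, there is an elementary LQ problem with $V^\nu<V^\mu$.
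\end{thm}

\begin{proof}
Suppose that there is no such problem, and apply Lemma \ref{l:couple}. If $a=0$, then independence and \eqref{regr} give $I=x(x+\beta)^\top$ for $\rho$-a.e.\ $x$. This forces $d=1$ and leaves at most two values of $x$, contrary to the hypothesis. Hence $a\omega\ne0$ almost surely.

Suppose that $\gamma(\omega)\ne0$ for such a value of $\omega$. By (K2), $\rho$ is carried by the line $\R\omega$, which is impossible if $d\ge2$. If $d=1$, then (K2) shows that $(x-a\omega)/x$ has one sign $\rho$-almost everywhere. This is also impossible, since that ratio has opposite signs just to the left and just to the right of $0$. So $\gamma=0$ almost surely, and (K1) applies.
\end{proof}

\begin{cor}\label{c:bm}
Let $d\ge2$. For every $\nu\in\mathcal P$ there is an elementary LQ problem with $V^\nu<V^W$.
\end{cor}

\begin{proof}
Choose $\mu\in\mathcal P$ such that $\mu^\circ$ is neither $\nu^\circ$ nor its reflection. Theorems \ref{t:inc} and \ref{t:comp} give a problem with $V^\nu<V^\mu\le V^W$.
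\end{proof}

\begin{thm}\label{t:main}
Let $d\ge1$ and $\mu,\nu\in\mathcal P$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $V^\mu=V^\nu$ for every problem satisfying Assumptions \ref{a1} and \ref{a2}.
\item[(ii)] $V^\mu=V^\nu$ for every elementary LQ problem \eqref{elem}, in every state dimension.
\item[(iii)] $\mu$ and $\nu$ are equivalent in the sense of Definition \ref{d:eq}.
\end{enumerate}
\end{thm}

\begin{proof}
Corollary \ref{c:pos} shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii).

\textbf{(Condition (a))} Take $n=1$, $U=\{-1,1\}$ and
\[
J_N(u)=y_0^2+\E\sum_kh\big(|z_k|^2-2\bar y_ku_k\big)=h+\sum_k\E|\partial_k\Xi|^2-\Var\Xi .
\]
The second equality follows from \eqref{repr}. For a complete law, \eqref{bessel} gives $J_N\equiv h$, so the limit value is $0$. For an incomplete law, the functions with values $\pm1$ span a space of dimension at least $d+2$. So one of them, $\phi$, is not a.e.\ affine. Take $u_0=1$ and $u_k=\phi(\omega_0)$ for $k\ge1$. The cost tends to $|\hat\phi|^2-\Var\phi<0$. Hence the two laws are both complete or both incomplete.

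\textbf{(Condition (b))} For $d\ge2$ this is Theorem \ref{t:inc}. Let $d=1$, and suppose that $\mu^\circ$ and $\nu^\circ$ are not both two-point laws. By symmetry, we may assume that $\rho=\nu^\circ$ has at least three support points.

Take $(\omega,X)$, $a$ and $\beta$ from Lemma \ref{l:couple}. If $|a|=1$, then $\E|X-a\omega|^2=0$ and we are done. Suppose that $|a|<1$. The same lemma, with $\mu$ and $\nu$ exchanged, gives $b\in[-1,1]$, $\beta'\in\R$ and a pair $(X',\omega)$, with $X'\sim\rho$ and $\omega\sim\mu^\circ$, such that
\[
\E[X'\mid\omega]=b\omega,\qquad\E[X'^2\mid\omega]=\omega^2+\beta'\omega .
\]
Glue the two pairs so that $X$ and $X'$ are conditionally independent given $\omega$. By \eqref{regr},
\[
\E[X'\mid X]=abX,\qquad\E[X'^2\mid X]=X^2+(\beta+a\beta')X .
\]
Since $ab\ne1$, we may define
\[
Q(x)=x^2+\frac{\beta+a\beta'}{1-ab}\,x ,
\]
and then $\E[Q(X')\mid X]=Q(X)$. The variables $Q(X')$ and $Q(X)$ are integrable and have the same law. So equality holds in the conditional Jensen inequality for the strictly convex function $t\mapsto\sqrt{1+t^2}$. It follows that $Q(X')=Q(X)$ almost surely.

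Two conditionally independent variables that are equal are conditionally constant. Hence $\pi_\omega$ is almost surely carried by a level set of $Q$, which has at most two points. Then $\rho\ll\pi_\omega$ is impossible, and (K2) gives $\gamma=0$ almost surely. By (K1), $|a|=1$, a contradiction.
\end{proof}

\begin{rmk}
For $d=1$, the two-point laws form one class, and the three-point laws with an atom at $0$ form a second. Every other class consists of the laws with a given reduced law, up to reflection. In particular, no Gauss--Hermite quadrature law is equivalent to the Gaussian law, however many moments it matches. The discrepancy between incomplete laws is instead controlled by the Wasserstein bound of Corollary \ref{c:pos}(ii). That corollary also shows that two incomplete laws can be separated only if $\cN$ takes negative values.
\end{rmk}

\section{Numerical Example}

Let $d=n=2$ and $U=\{-1,1\}^2$. Consider the elementary LQ problem
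\[
y_k=\E_k[y_{k+1}]+hu_k,\qquad y_N=0,\qquad J_N(u)=\E\sum_{k<N}h\Big[|u_k|^2-\frac12(\tr z_k)^2\Big].
\]
Let $\nu$ be uniform on the four points $(\pm1,\pm1)$, and let $\mu$ be uniform on $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. These are the step laws of the product binomial tree and of the nearest neighbor walk. Their moments agree up to order three. We show that, for every $N$,
\begin{equation}\label{numbers}
0\le V_N^\nu\le\frac4N,\qquad V_N^\mu\ge\frac1{700}.
\end{equation}

\begin{enumerate}
\item \emph{The cost.} Put $M_k=\E_k\Xi\in[-1,1]^2$ and $a_k=\frac12\sqrt h\tr z_k$. Write $\zeta_k=M_{k+1}-M_k=a_k\omega_k+e_k$, so that $\E_k\ip{e_k}{\omega_k}=0$. For either law,
\[
J:=J_N(u)=2-2\sum_k\E a_k^2=\E(2-|\Xi|^2)+|M_0|^2+\sum_k\E|e_k|^2 ,
\]
and all three terms on the right are nonnegative.

\item \emph{The law $\nu$.} Take any constant $u_0$, and $u_k=\omega_0$ for $k\ge1$. Then $a_0=1-h$ and $a_k=0$ for $k\ge1$. So $J=2-2(1-h)^2\le4h$.

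\item \emph{The law $\mu$.} Identify $\R^2$ with $\mathbb C$, and put $\chi(w)=\operatorname{Re}w^4$. We have $\E\omega_k^2=\E\omega_k^3=0$ and $\omega_k^4=4$. Let $s_k^2=\E_k|\zeta_k|^2$ and $\epsilon_k^2=\E_k|e_k|^2$. Then $|a_k\omega_k|\le s_k\le\sqrt2$ and $|\zeta_k|\le2\sqrt2$. Factoring $\zeta_k^j-(a_k\omega_k)^j$ gives
\[
|\E_k\zeta_k^2|\le2s_k\epsilon_k,\qquad|\E_k\zeta_k^3|\le4\sqrt2\,s_k\epsilon_k,\qquad\operatorname{Re}\E_k\zeta_k^4\ge-16s_k\epsilon_k .
\]
Since $|M_k|\le\sqrt2$, the binomial formula gives $\E_k\chi(M_{k+1})\ge\chi(M_k)-72s_k\epsilon_k$. We have $\sum_k\E s_k^2\le2$ and $\chi(M_0)\ge-2|M_0|^2$. Summing over $k$, we obtain
\[
\E\chi(\Xi)\ge-2J-72\sqrt{2J}.
\]
On the square, $w_i^4\le w_i^2$ and $w_1^2w_2^2\ge|w|^2-1$. Therefore
\[
\chi(w)=w_1^4+w_2^4-6w_1^2w_2^2\le-4+5(2-|w|^2),
\]
and so $\E\chi(\Xi)\le-4+5J$. Thus $4\le7J+72\sqrt{2J}$. The right side is below $3.86$ when $J\le1/700$, which proves \eqref{numbers}.
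\end{enumerate}

\section{Conclusion}

For backward control problems satisfying Assumptions \ref{a1} and \ref{a2}, we have found all pairs of noise laws that give the same limit values. Apart from the equivalences in Definition \ref{d:eq}, the limit values determine the law, and LQ problems with finite control sets and possibly indefinite weights already suffice. Two moments of the noise are enough when the cost has no quadratic term in the martingale integrand. When an indefinite term of this kind is allowed, the noise distribution remains part of the model however small the step is.

Three questions are left open. We do not bound the state dimension needed to separate two given laws. For $d=1$, we have not determined all pairs with $V^\mu\le V^\nu$ in every problem. We also do not treat unbounded control sets or dependent noise.

\end{document}
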